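\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\hl}{\underline h}
\newcommand{\hu}{\bar h}
\newcommand{\bb}{\mathbf b}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\sE}{\mathsf E}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{\bf Averaging Spatially Varying Coefficient Models over All Subsets and Bandwidths: A Sharp Threshold for Asymptotic Optimality}
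\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuang, Lv and Li proved that Mallows averaging of spatially varying coefficient models is asymptotically optimal. Their theorem requires nonrandom bandwidths, at most polynomially many candidates, and an oracle risk that dominates the variance of every candidate. We remove these three restrictions for sub-Gaussian covariates and errors with four moments. Let $p$ be the number of covariates and $\hu$ the largest bandwidth. Suppose that $p\hu^2\le n^{-c}$ for some $c>0$ and that the smallest window contains enough observations. Then Mallows averaging is asymptotically optimal over all $2^{p-1}$ submodels with an intercept, with no condition on the oracle risk or on the smoothness of the coefficients. The bandwidths may be chosen from the data in any way, from a grid of size $n^{o(1)}$ or, for the Gaussian kernel, from an interval. Jackknife weights have the same property under unknown heteroscedasticity. Conversely, once $p\hu^2$ exceeds a power of $\log n$, no estimator of any kind is asymptotically optimal for all coefficient vectors. At bandwidths of order $n^{-1/6}$, the threshold is $p=n^{1/3+o(1)}$.
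\end{abstract}

\noindent{\it Keywords:} Asymptotic optimality; Geographically weighted regression; Lower bound; Mallows criterion; Model averaging.

\section{Introduction}

The spatially varying coefficient model (SVCM) lets the effect of each covariate change with location. It is usually fitted by geographically weighted regression \citep{BFC98}, which requires a set of covariates and a bandwidth. Model averaging combines the fits obtained from several such choices. Weights that minimize a Mallows criterion were studied for least squares by \citet{H2007} and \citet{WZZ2010}, for varying coefficient models by \citet{LLRZ18} and \citet{ZWZZ19}, and for global spatial models by \citet{ZY2018} and \citet{LZG2019}. \citet{Bar26} averages a finite library of spatial shrinkage rules. Recently, \citet{ZLL26} introduced the spatially varying coefficient Mallows model averaging (SVMMA) estimator. Their main theorem states that it is asymptotically optimal: its loss divided by the loss of the best convex combination tends to one.

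That theorem rests on two conditions on the oracle risk $\xi_n$. Suppose that there are $M$ candidates with risks $R_1,\dots,R_M$, largest dimension $\widetilde p$ and smallest bandwidth $\hl$, and that the errors have $4G$ moments. The conditions are
\begin{equation}\label{old}
M\widetilde p^{\,G}\xi_n^{-2G}\sum_{m=1}^M R_m^G\pto0
\qquad\text{and}\qquad
\widetilde p\,\hl^{-2}\xi_n^{-1}\pto0 .
\end{equation}
The first allows all subsets of only $O(\log n)$ covariates, and it forces $\xi_n\gg n^{1/2}$ as soon as one candidate omits an important covariate. The second fails whenever some candidate has squared bias of the order of its variance. In addition, the proof treats the bandwidths as nonrandom, although the estimator is implemented with cross-validated bandwidths.

General aggregation theory closes only part of this gap. For least squares candidates, \citet{Z2021} and \citet{P2025} obtain optimality when $M^2=o(\xi_n)$. The strongest general result that we know is that of \citet{P2026}, who sharpens \citet{B2018}. For $M$ fixed affine estimators of bounded norm and sub-Gaussian errors of known variance, the excess loss of Mallows averaging is $O_p(\min\{M,(n\log M)^{1/2}\})$, and this is essentially unimprovable over arbitrary candidates. For all subsets of $p\ge\log_2n$ covariates, that bound gives optimality only if $\xi_n\gg(np)^{1/2}$. The oracle risk of an SVCM with bandwidth $h$ can be as small as $h^{-2}$, which is $n^{1/3}$ when $h=n^{-1/6}$. Some restriction on all-subset averaging is to be expected, since in orthogonal linear regression the all-subset oracle is in general out of reach by a factor $2\log p$ \citep{P2025}. \citet{CY26} give positive results in that model for particular signals.

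This article makes three contributions.
\begin{itemize}
\item We prove that SVMMA is asymptotically optimal when $p$ is small compared with $\hu^{-2}$, the effective number of spatial windows. No condition is placed on the number of models or on $\xi_n$. The candidates may be correct or misspecified, the covariates may be strongly correlated, and four error moments suffice.

\item The result is uniform over bandwidths, so it covers bandwidths chosen from the same data. With jackknife weights it holds under unknown heteroscedasticity. Under an additional condition it holds for the procedure implemented by \citet{ZLL26}, with cross-validated bandwidths and the residual variance of the largest model.

\item We prove that the threshold $p\approx\hu^{-2}$ cannot be passed by any method. Beyond it, every estimator loses a factor $(p\hu^2)^{1/2}$ against the averaging oracle in the worst case, up to logarithms.
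\end{itemize}

Section 2 defines the estimators, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

\section{Methodology}

\subsection{Model Framework}

At nonrandom sites $s_1,\dots,s_n\in[0,1)^2$ we observe
\[
y_i=\mu_i+\epsilon_i,\qquad \mu_i=\sum_kx_{ik}\beta_k(s_i),
\]
together with $X_i=(x_{i1},\dots,x_{ip})\T$, where $x_{i1}=1$. The sum may also contain unobserved covariates, and every quantity may depend on $n$. Write $Y=\mu+\epsilon$. Let $\cF$ be the $\sigma$-field generated by the pairs $(X_i,\mu_i)$, and let $\Omega=\diag(\sigma_1^2,\dots,\sigma_n^2)$ be the covariance matrix of $\epsilon$ given $\cF$.

A \emph{model} is a set $m\subseteq\{1,\dots,p\}$ that contains $1$. Its size is $p_m$, and $X_{(m)i}$ is the corresponding subvector of $X_i$. For a kernel $K:\mathbb R^2\to[0,\infty)$ and a bandwidth $h\in(0,1]$, let $K_h$ be the $n\times n$ matrix with entries
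\[
k^h_{ij}=\frac{K\{(s_j-s_i)/h\}}{\sum_{l=1}^nK\{(s_l-s_i)/h\}} .
\]
A \emph{candidate} is a pair $t=(m,h)$. Its geographically weighted fit is $P_tY$, where
\[
(P_t)_{ij}=k^h_{ij}\,X_{(m)i}\T\Big(\sum_{l=1}^nk^h_{il}X_{(m)l}X_{(m)l}\T\Big)^{-1}X_{(m)j}.
\]
Under the conditions below, all these inverses exist with probability tending to one.

Let $\cT$ be a nonrandom compact set of candidates, which may be infinite. Let $\cB$ be the set of bandwidths that occur in $\cT$, let $\hl=\min\cB$ and $\hu=\max\cB$, and let $\widetilde p$ be the largest model size in $\cT$. The main example pairs each of the $2^{p-1}$ models with every $h\in\cB$.

\subsection{Model Averaging and Weight Choice Criteria}

Let $\cH_n$ be the set of finitely supported probability vectors $w=(w_t)_{t\in\cT}$, and put $P(w)=\sum_tw_tP_t$. The loss, the risk and the oracle risk are
\[
L_n(w)=\|P(w)Y-\mu\|^2,\qquad R_n(w)=\E\{L_n(w)\mid\cF\},\qquad \xi_n=\inf_{w\in\cH_n}R_n(w).
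\]
We consider three criteria:
\begin{align*}
C_n(w)&=\|Y-P(w)Y\|^2+2\tr\{P(w)\Omega\},\\
\CV_n(w)&=\Big\|Y-\sum_tw_t\widetilde\mu_t\Big\|^2,\\
\widehat C_n(w)&=\|Y-P(w)Y\|^2+2\widehat\sigma^2\tr P(w).
\end{align*}
The first is the Mallows criterion. The second is the jackknife criterion of \citet{HR2012}, in which the $i$th entry of $\widetilde\mu_t$ is the prediction of $y_i$ by candidate $t$ fitted without observation $i$. The third is the feasible criterion of \citet{ZLL26}. It uses
\[
\widehat\sigma^2=\|Y-P_{\hat t}Y\|^2/(n-\tr P_{\hat t}),\qquad \hat t=(m^*,\widehat h_{m^*}),
\]
where $m^*=\{1,\dots,p\}$ and $\widehat h_m$ minimizes $\|Y-\widetilde\mu_{(m,h)}\|^2$ over $\{h:(m,h)\in\cT\}$.

Each criterion is minimized over a nonempty set $\widehat\cH\subseteq\cH_n$, which may depend on the data in any way. We denote the minimizers by $\widehat w$, $\widehat w_{\CV}$ and $\widetilde w$, respectively. The choice $\widehat\cH=\cH_n$ averages over models and bandwidths together. SVMMA with cross-validated bandwidths is obtained when $\widehat\cH$ consists of the weights supported on the pairs $(m,\widehat h_m)$.

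\section{Asymptotic Properties}

\subsection{Asymptotic Optimality of the SVMMA Estimator}

We need a measure of the size of the bandwidth set. Let $\cL$ be a linear space of $n\times n$ matrices, of smallest dimension $\ell$, such that every $K_h$ with $h\in\cB$ is within $n^{-2}$ of $\cL$ in operator norm. With $r$ ranging over the integers, define
\begin{equation}\label{delta}
\Lambda_n=\min_{1\le r\le\log n}n^{2/r}\ell^{\,r+1},\qquad
\delta_n=\min\Big\{\Lambda_n\,p\hu^2,\ \frac{\ell p^2}{\xi_n},\ \frac{n\widetilde p}{\xi_n^2}\Big\}.
\end{equation}
Clearly $\ell\le|\cB|$. For a single bandwidth, $\Lambda_n$ is bounded. If $\ell=n^{o(1)}$, then $\Lambda_n=n^{o(1)}$. For the Gaussian kernel, Lemma~\ref{kernel} shows that $\ell=O(\log^2n)$ even when $\cB$ is an interval.

In the following conditions, $\kappa\ge1$ and $G\ge1$ are fixed, and $A$ is a sufficiently large absolute constant.

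\medskip
\noindent\textbf{Condition 1.} Given $\cF$, the errors are independent with mean zero, $\sigma_i^2\ge1/\kappa$, and $\E(|\epsilon_i|^{4G}\mid\cF)\le\kappa$.

\noindent\textbf{Condition 2.} The pairs $(X_i,\mu_i)$ are independent, $\E\mu_i^2\le\kappa$, and $\Sigma=\E X_iX_i\T$ is nonsingular and does not depend on $i$. Every linear combination $U$ of $x_{i1},\dots,x_{ip},\mu_i$ has sub-Gaussian norm $\|U\|_{\psi_2}\le\kappa(\E U^2)^{1/2}$.

\noindent\textbf{Condition 3.} For all $i$ and all $n^{-1/2}\log n\le g\le2$, the number of sites within distance $g$ of $s_i$ lies between $ng^2/\kappa$ and $\kappa ng^2$.

\noindent\textbf{Condition 4.} The kernel is fixed, has a Lipschitz gradient, and satisfies $K(0)>0$. Its partial derivatives of orders $0$, $1$ and $2$ at $u$ are bounded by $\kappa e^{-\|u\|}$ for almost every $u$.

\noindent\textbf{Condition 5.} $p(\log n)^A\le\min\{n^{1/2},(n\hl^2)^{1-1/(2G)}\}$.

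\noindent\textbf{Condition 6.} $\delta_n(\log n)^A\pto0$.
\medskip

Condition 1 allows heteroscedasticity, and $G=1$ is permitted. Condition 2 covers Gaussian covariates with any nonsingular covariance matrix. It asks for no bound on the eigenvalues of $\Sigma$ and no smoothness of the $\beta_k$. Second moments that do not vary with location are also used in Lemma 1 of \citet{ZLL26}. Condition 3 holds for a regular grid. It also holds with probability tending to one for independent sites whose density is bounded above and below on a convex region, and the other conditions are then read conditionally on the sites. Condition 4 covers the Gaussian and bisquare kernels with Euclidean distance. Condition 5 requires the smallest window to contain enough observations. Condition 6 replaces \eqref{old}, and \emph{the first term of $\delta_n$ involves neither $\xi_n$ nor the number of models}.

\begin{thm}\label{th1}
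Under Conditions 1--6,
\begin{equation}\label{unif}
\sup_{w\in\cH_n}\Big|\frac{L_n(w)}{R_n(w)}-1\Big|\pto0,\qquad
\sup_{w\in\cH_n}\frac{|C_n(w)-\|\epsilon\|^2-L_n(w)|}{R_n(w)}=O_p\big(\{\delta_n(\log n)^A\}^{1/2}\big).
\end{equation}
Consequently, for every data-dependent $\widehat\cH\subseteq\cH_n$,
\[
\frac{L_n(\widehat w)}{\inf_{w\in\widehat\cH}L_n(w)}=1+O_p\big(\{\delta_n(\log n)^A\}^{1/2}\big)\pto1 .
\]
\end{thm}

When $\Omega$ is unknown, the jackknife needs no further assumption. For $\widehat C_n$ we add one condition, which controls $\widehat\sigma^2$. It does not require the largest model to be correct.

\medskip
\noindent\textbf{Condition 7.} We have $\Omega=\sigma^2I$ and $p^2(\log n)^A\le n\hl^2$. The set $\cT$ contains $(m^*,h)$ for every $h\in\cB$, and $\cB$ meets every interval $[g,2g]\subseteq[\hl,\hu]$. The vectors $\beta_i^*=\Sigma^{-1}\E(X_i\mu_i)$ satisfy $\|\Sigma^{1/2}(\beta^*_i-\beta^*_j)\|\le\kappa\|s_i-s_j\|$.

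\begin{thm}\label{th2}
Under Conditions 1--6, for every data-dependent $\widehat\cH\subseteq\cH_n$,
\[
L_n(\widehat w_{\CV})\Big/\inf_{w\in\widehat\cH}L_n(w)\pto1 .
\]
If Condition 7 also holds, the same is true with $\widetilde w$ in place of $\widehat w_{\CV}$.
\end{thm}

\begin{remark}
The first term of $\delta_n$ gives the main result. If $\ell=n^{o(1)}$, Condition 6 holds whenever $p\hu^2\le n^{-c}$ for some $c>0$. The second term allows bandwidths up to $\hu=1$. For fixed $p$ and the Gaussian kernel, it only requires $\xi_n$ to exceed a power of $\log n$. The third term is the analogue, under four moments, of the bound $(n\log M)^{1/2}$ of \citet{B2018} and \citet{P2026}. It tends to zero under \eqref{old} whenever some candidate has risk of order $n$.
\end{remark}

\begin{remark}
Our regularity conditions and those of \citet{ZLL26} are not nested. We assume sub-Gaussian covariates with $\max_i\E\mu_i^2$ bounded, a smoother kernel, an intercept in every model, and Condition 5. They assume a bound on $\max_{m,i}\|X_{(m)i}\|$, bounded eigenvalues, smooth coefficients and homoscedasticity. For a small fixed set of candidates and sub-Gaussian errors, the remainder $O_p(M)$ of \citet{P2026} is smaller than ours. Our gain concerns large sets of candidates, data-driven bandwidths and heavy-tailed errors.
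\end{remark}

\begin{remark}
The proof follows the scheme of \citet{L1987} in showing that the criterion tracks the loss uniformly. Three steps replace the usual union bound. First, the variance of an average controls the average complexity of its members (Lemma~\ref{variance}). Second, an oracle risk $\xi_n$ forces the coefficient surfaces to have approximate rank at most about $\Lambda_n\hu^2\xi_n$ (Lemma~\ref{rank}). The bias vectors of all candidates therefore lie near one space of dimension about $\Lambda_np\hu^2\xi_n$, which is small compared with $\xi_n$. Third, a projection onto that space, weighted by the local size of the errors, makes four moments sufficient (Lemmas~\ref{weights} and~\ref{noise}).
\end{remark}

\subsection{Sharpness of the Dimension Condition}

The next theorem applies to every estimator, whether or not it is a model average.

\begin{thm}\label{th3}
Let Conditions 3 and 4 hold. Suppose that, for some $h=h_n$, the set $\cT$ contains $(m,h)$ for every model $m$, and that $p(\log n)^A\le nh^2$ and $p^2\le n$. Let $b=b_n\ge256$ be integers with
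\[
b^2(\log n)^A\le ph^2 .
\]
There is a design, consisting of an intercept and Gaussian covariates, with the eigenvalues of $\Sigma$ in $[1/(3b^2),3]$, that has the following property under standard normal errors. For every sequence of estimators $\check\mu$, there are spatially constant coefficients such that Conditions 1 and 2 hold, the model $m^*$ is correct, and
\[
\Pr\Big\{\|\check\mu-\mu\|^2\ge\frac b{72}\inf_{w\in\cH_n}L_n(w)\Big\}\to1 .
\]
\end{thm}

\begin{corollary}\label{cor}
Let $\cT$ pair every model with every $h\in\cB$, and suppose that either $|\cB|=n^{o(1)}$ or $K$ is Gaussian. Let Conditions 3 and 4 hold, and let $p\asymp n^\alpha$ and $\hl\asymp\hu\asymp n^{-\eta}$, where $0<\eta\le(2G-1)/(8G-2)$.
\begin{enumerate}
\item[(a)] If $\alpha<2\eta$, then $\widehat w$ and $\widehat w_{\CV}$ are asymptotically optimal for all data satisfying Conditions 1 and 2.
\item[(b)] If $2\eta<\alpha<1/2$, then for every sequence of estimators $\check\mu$ there are data satisfying Conditions 1 and 2 such that $\|\check\mu-\mu\|^2/\inf_{\cH_n}L_n\pto\infty$.
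\end{enumerate}
\end{corollary}

\begin{remark}
With $b=256$, Theorem~\ref{th3} shows that optimality fails on designs with bounded condition number. For a single bandwidth, and within the range of Condition 5, Theorems~\ref{th1} and~\ref{th3} locate the threshold $p\approx h^{-2}$ up to a power of $\log n$. Four moments give the threshold $p=n^{1/3+o(1)}$ at $\eta=1/6$, and eight moments give $p=n^{2/5+o(1)}$ at $\eta=1/5$. Under \eqref{old}, all-subset averaging was limited to $p=O(\log n)$.
\end{remark}

\section{Concluding Remarks}

Whether the all-subset oracle can always be attained in an SVCM depends on the number of covariates relative to the number of spatial windows. Below that threshold, ordinary Mallows and jackknife weights attain it whether or not the candidates are misspecified.

Several questions remain open. We have not determined the behavior inside the factor $n^{o(1)}$ around the threshold, and we do not claim that Condition 5 or the rate in Theorem~\ref{th1} is optimal. For the bisquare kernel, the sharp threshold is proved for grids of bandwidths but not for intervals. Our argument uses independent errors and a matrix $\Sigma$ that does not vary with location. Finally, the results give no fast algorithm for optimizing over $2^{p-1}$ models. They do apply to any sublist selected from the data, relative to the best average on that sublist.

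\appendix
\section*{Appendix: Proofs of Theorems and Corollary}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Notation.}
Throughout, $n$ is large and $C$ denotes constants that depend only on $\kappa$, $G$ and $K$. We write $a\lesssim a'$ if $a\le C(\log n)^{A_0}a'$ for an absolute constant $A_0$. None of the exponents $A_0$ depends on $A$, which is chosen last. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We always write $t=(m,h)$ and $t'=(m',h')$. In Lemmas~\ref{event}--\ref{noise} we assume $|\cB|\le n^{10}+1$. The proof of Theorem~\ref{th1} reduces the general case to this one.

Put $z_i=\Sigma^{-1/2}X_i$, $W_i=z_iz_i\T-I$ and $\theta_i=\E(z_i\mu_i)$, so that $\|\theta_i\|^2\le\E\mu_i^2\le\kappa$. Let $\Theta$ be the $n\times p$ matrix with rows $\theta_i\T$. For an $n\times p$ matrix $V$ with rows $v_i\T$, put $Z[V]=(z_i\T v_i)_{i\le n}\in\mathbb R^n$. Let $Q_m$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $m$. Then
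\[
(P_t)_{ij}=k_{ij}^h\,z_i\T B_t(i)z_j,\qquad B_t(i)=\Big\{Q_m\Big(I+\sum_jk^h_{ij}W_j\Big)Q_m\Big\}^{+},
\]
where $+$ denotes the Moore--Penrose inverse. The first column of $\Sigma^{1/2}$ is a unit vector in the range of every $Q_m$. Put $\bb_t=P_t\mu-\mu$, $\bb(w)=\sum_tw_t\bb_t$, $Q(w)=\sum_tw_tQ_m$, and
\[
T(w)=\sum_tw_tp_m,\qquad S(w)=\sum_tw_t\frac{p_m^{1/2}}{h},\qquad D(w)=\sum_tw_t\frac{p_m}{h}.
\]
There are at most $n^k$ models of size $k$. Hence, for large $C$, the numbers $x_t=Cp_m\log n$ satisfy $\sum_te^{-x_t}\le1$, even after adding an index with polynomially many values. This way of weighting a union bound is standard in model selection \citep{BBM99}.

\medskip
\noindent\textbf{Standard inequalities.}
Let $\zeta\sim N(0,I_n)$ be independent of everything else. In (P2) and (P3), $\|\cdot\|$ is any seminorm and the $\eta_i$ are independent and centered.
\begin{enumerate}
\item[(P1)] If the $\eta_i$ are independent and centered with $\|\eta_i\|_{\psi_1}\le|a_i|$, then $|\sum_i\eta_i|\le C(x^{1/2}\|a\|+x\|a\|_\infty)$ with probability at least $1-2e^{-x}$ \citep[Theorem 2.8.1]{V2018}. Also $\|UU'\|_{\psi_1}\le\|U\|_{\psi_2}\|U'\|_{\psi_2}$.
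\item[(P2)] For $q\in\{1,2\}$, $\E\|\sum_i\eta_ia_i\|^q\le C\,\E\|\sum_i\zeta_i\eta_ia_i\|^q$ \citep[Lemmas 4.5 and 6.3]{LT91}.
\item[(P3)] If $\eta'$ is an independent copy of $\eta$, then $\E\|\sum_{i\ne j}a_{ij}\eta_i\eta_j\|\le4\,\E\|\sum_{i,j}a_{ij}\eta_i\eta_j'\|$ \citep[Section 6.1]{V2018}.
\item[(P4)] Let $H_\alpha$ be finitely many matrices, and let $x_\alpha\ge1$ satisfy $\sum_\alpha e^{-x_\alpha}\le1$. There is a variable $\chi$ with $\E\chi^2\le C$ such that $\|H_\alpha\zeta\|\le\|H_\alpha\|_F+\chi x_\alpha^{1/2}\|H_\alpha\|$ for all $\alpha$. This follows from Gaussian concentration \citep[Theorem 5.2.2]{V2018} and a union bound.
\item[(P5)] For independent centered symmetric $p\times p$ matrices $S_j$ \citep[Theorem I]{T2016},
\[
\E\Big\|\sum_jS_j\Big\|^2\le C\log(2p)\Big\|\sum_j\E S_j^2\Big\|+C\log^2(2p)\,\E\max_j\|S_j\|^2 .
\]
\end{enumerate}

\noindent\textbf{Cells.}
The \emph{scale} of $h$ is the number $g\in\{1,\frac12,\frac14,\dots\}$ with $g\le h<2g$. At most $C\log n$ scales occur. A \emph{cell} $c$ of scale $g$ is the nonempty set of indices of the sites in a half-open dyadic square of side $g$. Let $o_c$ be the lower left corner of that square, and put
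\[
\rho_{cj}=(ng^2)^{-1}\exp\{-\|s_j-o_c\|/(2g)\},\qquad 1\le j\le n.
\]
There are at most $g^{-2}$ cells of scale $g$, and by Condition 3 each has at most $Cng^2$ elements. Therefore
\begin{equation}\label{rho}
\sum_j\rho_{cj}\le C,\qquad \sum_cng^2\rho_{cj}\le C,\qquad ng^2\rho_{cj}\ge C^{-1}\quad(j\in c),
\end{equation}
where sums over $c$ run over the cells of one scale.

For a vector- or matrix-valued function $F$ on $c$, we use the projective tensor norm
\[
|F|_c=\inf\Big\{\sum_l\|F_l\|:\ F(i)=\sum_l\varphi_l(i)F_l\text{ for }i\in c,\ \ \varphi_l:c\to[-1,1]\Big\}.
\]
It satisfies $\max_{i\in c}\|F(i)\|\le|F|_c\le\sum_{i\in c}\|F(i)\|$, and $|FF'|_c\le|F|_c|F'|_c$ for pointwise products. We regard an $n\times p$ matrix $V$ as the function $i\mapsto v_i$. The triangle inequality within each cell gives, for every diagonal $\Gamma\succeq0$ and every scale,
\begin{equation}\label{sample}
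\|\Gamma^{1/2}Z[V]\|^2\le\sum_c\Big\|\sum_{i\in c}\Gamma_{ii}z_iz_i\T\Big\|\,|V|_c^2 .
\end{equation}

\begin{lem}\label{kernel}
Let Conditions 3 and 4 hold, and let $n\hl^2\ge(\log n)^A$.
\begin{enumerate}
\item[(a)] If $c$ is a cell of the scale of $h$, then $(k^h_{ij})_{i\in c,\,j\le n}$ is a convex combination of at most $n^2+1$ nonrandom matrices $(\varphi(i)\psi(j))$ with $|\varphi(i)|\le1$ and $|\psi(j)|\le C\rho_{cj}$. In particular,
\begin{equation}\label{tensor}
\Big|\sum_jk^h_{\cdot j}F_j\Big|_c\le\max_\psi\Big\|\sum_j\psi(j)F_j\Big\|\quad\text{for all }F_1,\dots,F_n .
\end{equation}
\item[(b)] We have $k_{ij}^h\le C/(nh^2)$, $\sum_ik^h_{ij}\le C$, $\|K_h\|\le C$ and $\langle K_h,K_{h'}\rangle\ge C^{-1}\max(h,h')^{-2}$.
\item[(c)] For the Gaussian kernel, $\ell\le C\log^2n$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.}
(a) Since $K\ge K(0)/2$ near the origin, Condition 3 shows that the denominator of $k^h_{ij}$ is at least $C^{-1}ng^2$. Put $f_j(u)=K\{(s_j-o_c-gu)/h\}$ for $u\in[0,1]^2$. If $K$ is smooth, then
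\[
f_j(u)=f_j(0)+\int_0^{u_1}\partial_1f_j(v_1,0)\,dv_1+\int_0^{u_2}\partial_2f_j(0,v_2)\,dv_2+\int_0^{u_1}\!\!\int_0^{u_2}\partial_1\partial_2f_j(v)\,dv .
\]
Take $u=(s_i-o_c)/g$. Each of the four terms is an average, over $v\in[0,1]^2$, of an indicator depending on $i$ times a function of $j$ bounded by $Cng^2\rho_{cj}$. Absorb the denominator, divided by $C^{-1}ng^2$, into the function of $i$. The matrix then lies in the convex hull of the compact set of matrices described in (a). This hull is closed, so mollification extends the conclusion to all kernels in Condition 4. Carath\'eodory's theorem bounds the number of terms.

(b) The first two bounds follow from (a) and \eqref{rho}. The row sums equal one, so Schur's test gives the third. If $h\le h'$, then for each $i$ there are at least $C^{-1}nh^2$ indices $j$ with $k_{ij}^h\ge C^{-1}/(nh^2)$ and $k^{h'}_{ij}\ge C^{-1}/(nh'^2)$. This gives the fourth bound.

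(c) Regard $k^h_{ij}$ as a function of $v=1/(2h^2)\in[1/2,n]$. Let $v'$ be complex with $|v'-v|\le\iota v$, where $\iota\le1/2$. For $x\ge0$ we have $|e^{-v'x}-e^{-vx}|\le\iota vxe^{-vx/2}$. By Condition 3, passing from $v$ to $v'$ changes the denominator by at most $C\iota nh^2$. For a small constant $\iota$, each $k_{ij}$ is therefore analytic and bounded by $C$ on this disc. On the disc of half the radius, its Taylor polynomial of degree $C\log n$ has error at most $n^{-3}$. The interval $[1/2,n]$ is covered by $C\log n$ such discs. The matrices of Taylor coefficients span a space with the required property. \qed

\begin{lem}\label{event}
Let Conditions 2--4 hold, and let $p(\log n)^A\le n\hl^2$. Fix nonrandom lists, of polynomial length in $n$, of vectors $a\in\mathbb R^n$ and of matrices $\Phi\in\mathbb R^{n\times p}$. There is an event $\cE\in\cF$ with $\Pr(\cE)\to1$ on which the following hold for all models $m,m'$.
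\begin{enumerate}
\item[(a)] $\|\mu\|^2\le Cn$, and $\|Q_mz_i\|^2\lesssim p_m$ for all $i$.
\item[(b)] If a listed $a$ has $\|a\|_1\le C$ and $\|a\|_\infty\le C/n_0$, where $n_0\ge p$, then
\[
\Big\|Q_m\sum_ja_jW_jQ_{m'}\Big\|^2\lesssim\frac{p_m+p_{m'}}{n_0},\qquad
\Big\|Q_m\sum_ja_j(z_j\mu_j-\theta_j)\Big\|^2\lesssim\frac{p_m}{n_0}.
\]
\item[(c)] Let $u=\mu-Z[\Theta]$, or let $u=Z[\Phi]$ for a listed $\Phi$. Put $\nu^2=\E\|u\|^2$ and $U_t=\langle\mu-Z[K_h\Theta Q_m],u\rangle$. Then $\|u\|\lesssim\nu$, and $|U_t-\E U_t|\lesssim p_m\nu$ for all $t$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.}
The unit sphere in the range of $Q_m$ has a $1/4$-net with at most $9^{p_m}$ points. For (b), note that $\|a\|\le Cn_0^{-1/2}$. Apply (P1) at the net points, with $x=C(p_m+p_{m'})\log n$ or $x=Cp_m\log n$, and take a union bound. The same nets and the sub-Gaussian tail bound control $\|Q_mz_i\|$, and (P1) controls $\|\mu\|^2$.

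For (c), the tail bound gives $u_i^2\le C(\log n)\E u_i^2$ for all $i$ and all $u$ considered. The rows of $K_h\Theta Q_m$ have norm at most $\kappa^{1/2}$. Hence the $i$th summand of $U_t$ has $\psi_1$-norm at most $C(\E u_i^2)^{1/2}$. Apply (P1) with $x=Cp_m\log n$. \qed

\medskip
We take the lists to contain every vector and matrix to which Lemma~\ref{event} is applied below. All of them are determined by the sites, $K$, $\cB$ and $\Theta$. The choice $a_j=\rho_{cj}$, $m=m'=m^*$, together with \eqref{rho}, shows that on $\cE$
\begin{equation}\label{gram}
\Big\|\sum_j\rho_{cj}z_jz_j\T\Big\|\le C,\qquad \Big\|\sum_{i\in c}z_iz_i\T\Big\|\le Cng^2 .
\end{equation}

\begin{lem}\label{smoother}
Under the assumptions of Lemma~\ref{event}, the following hold on $\cE$ for every $t$ and every cell $c$ of the scale of $h$.
\begin{enumerate}
\item[(a)] $|B_t-Q_m|_c^2\lesssim p_m/(nh^2)$ and $|B_t|_c\le2$.
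\item[(b)] $P_t\mu=Z[K_h\Theta Q_m+V_t]$, where $|V_t|_c^2\lesssim p_m/(nh^2)$ and $\|Z[V_t]\|\lesssim p_m^{1/2}/h$.
\item[(c)] The diagonal entries and the squared column norms of $P_t$ are nonnegative and $\lesssim p_m/(nh^2)$. If $\bar P_t$ has entries $k^h_{ij}z_i\T Q_mz_j$, then $\|P_t-\bar P_t\|_F\lesssim p_m/(n^{1/2}h^2)$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.}
(a) Put $F(i)=Q_m\sum_jk^h_{ij}W_jQ_m$. By \eqref{tensor} and Lemma~\ref{event}(b), $|F|_c^2\lesssim p_m/(nh^2)$, so $|F|_c\le1/2$. The local Gram matrices are thus invertible, and $B_t=Q_m+\sum_{l\ge1}(-F)^l$. The claim follows because $|\cdot|_c$ is submultiplicative.

(b) The $i$th row of $V_t$ is the transpose of
\[
B_t(i)Q_m\sum_jk^h_{ij}(z_j\mu_j-\theta_j)+\{B_t(i)-Q_m\}\sum_jk_{ij}^h\theta_j .
\]
Part (a), \eqref{tensor} and Lemma~\ref{event}(b) bound $|V_t|_c$. Then \eqref{sample} and \eqref{gram} bound $\|Z[V_t]\|$.

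(c) The diagonal entries are bounded by (a), Lemma~\ref{kernel}(b) and Lemma~\ref{event}(a). Column $j$ of $P_t$ is $Z[V]$ with $v_i=k^h_{ij}B_t(i)Q_mz_j$, so $|V|_c\le C\rho_{cj}\|Q_mz_j\|$. By \eqref{sample}, \eqref{gram} and \eqref{rho}, its squared norm is $\lesssim p_m\sum_cng^2\rho_{cj}^2\le Cp_m/(nh^2)$. For $P_t-\bar P_t$, replace $B_t$ by $B_t-Q_m$. This gives a further factor $p_m/(nh^2)$ in each of the $n$ squared column norms. \qed

\medskip
In Lemmas~\ref{variance}--\ref{noise} we assume Conditions 1--5 and work on $\cE$.

\begin{lem}\label{variance}
For every $w\in\cH_n$,
\begin{gather*}
1\le\|Q(w)\|_F^2\le C\hu^2R_n(w),\qquad T(w)^2\le Cp\hu^2R_n(w),\\
D(w)^2\lesssim pR_n(w),\qquad S(w)^2\lesssim p^{1/2}R_n(w).
\end{gather*}
\end{lem}

\noindent\textit{Proof.}
Put $\Psi=\sum_{t,t'}w_tw_{t'}\langle K_h,K_{h'}\rangle\tr(Q_mQ_{m'})$. We first prove the bounds with $\Psi$ in place of $R_n(w)$. Let $Q^{(g)}$ be the part of the sum $Q(w)$ that comes from bandwidths of scale $g$. All terms of $\Psi$ are nonnegative, so Lemma~\ref{kernel}(b) gives
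\[
\|Q(w)\|_F^2\le C\hu^2\Psi,\qquad \sum_gg^{-2}\|Q^{(g)}\|_F^2\le C\Psi .
\]
By Cauchy--Schwarz over the scales, $\sum_gg^{-1}\|Q^{(g)}\|_F\lesssim\Psi^{1/2}$. The trace of a $p\times p$ matrix is at most $p^{1/2}$ times its Frobenius norm. This bounds $T(w)=\tr Q(w)$ and $D(w)\le\sum_gg^{-1}\tr Q^{(g)}$. Because all $Q_m$ fix a common unit vector, $\|Q(w)\|_F\ge1$, and $\|Q^{(g)}\|_F$ is at least the total weight at scale $g$. Hence $\sum_tw_t/h\lesssim\Psi^{1/2}$, and $S(w)^2\le D(w)\sum_tw_t/h\lesssim p^{1/2}\Psi$.

It remains to show that $\Psi\le CR_n(w)$. Fix $t,t'$ with $h\le h'$, and put $\omega_{ij}=k^h_{ij}k^{h'}_{ij}$. Then
\[
\langle\bar P_t,\bar P_{t'}\rangle=\sum_{i,j}\omega_{ij}\tr\{(I+W_i)Q_m(I+W_j)Q_{m'}\}.
\]
The term without $W_i$ or $W_j$ is $\langle K_h,K_{h'}\rangle\tr(Q_mQ_{m'})$. In the other terms we bound a trace by the operator norm times the rank, which is at most $\min(p_m,p_{m'})$.

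The row and column sums of $(h'^2\omega_{ij})$ are at most $C/n$. By Lemma~\ref{event}(b) with $n_0=n$, the two terms containing one factor $W$ are $\lesssim p_mp_{m'}/(h'^2n^{1/2})$ in absolute value.

For the last term, take a cell $c$ of the scale $g$ of $h$. It lies inside a cell of the scale of $h'$. Multiplying the two representations in Lemma~\ref{kernel}(a) writes $(nh'^2\omega_{ij})_{i\in c,\,j\le n}$ as a convex combination of polynomially many matrices $(\varphi(i)\psi(j))$ with $|\varphi|\le1$ and $|\psi(j)|\le C\rho_{cj}$. Apply Lemma~\ref{event}(b) with $n_0=ng^2$ to $\varphi1_c/(ng^2)$ and to $\psi$. This gives
\[
\Big|\tr\Big\{\Big(Q_{m'}\sum_{i\in c}\varphi(i)W_iQ_m\Big)\Big(Q_m\sum_j\psi(j)W_jQ_{m'}\Big)\Big\}\Big|\lesssim\min(p_m,p_{m'})(p_m+p_{m'}).
\]
After summing over the cells, the last term is $\lesssim p_mp_{m'}/(nh^2h'^2)$ in absolute value.

Put $\bar P(w)=\sum_tw_t\bar P_t$. These bounds and Lemma~\ref{smoother}(c) give
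\[
\big|\|\bar P(w)\|_F^2-\Psi\big|+\|P(w)-\bar P(w)\|_F^2\lesssim D(w)^2\Big(\frac1{n^{1/2}}+\frac1{n\hl^2}\Big).
\]
Since $D(w)^2\lesssim p\Psi$, Condition 5 makes the left side $o(\Psi)$, uniformly in $w$. Thus $\Psi\le2\|P(w)\|_F^2\le2\kappa R_n(w)$. \qed

\medskip
For a subspace $\cU\subseteq\mathbb R^n$, let $\Pi_\cU$ be its orthogonal projection. Let $\cL\cU$ be the span of all vectors $Fu$ with $F\in\cL$ and $u\in\cU$.

\begin{lem}\label{rank}
If $p\hu^2\le1$, there is an $\cF$-measurable subspace $\cU$ with
\[
\|(I-\Pi_\cU)\Theta\|_F\lesssim p^{1/4}\xi_n^{1/2},\qquad \dim(\cL\cU)\lesssim\Lambda_n\hu^2\xi_n .
\]
Without any restriction on $p\hu^2$, we also have $\E\|\mu-Z[\Theta]\|^2\lesssim p\xi_n$.
\end{lem}

\noindent\textit{Proof.}
Let $w$ minimize $R_n$. By Lemma~\ref{smoother}(b),
\[
\mu-\sum_tw_tZ[K_h\Theta Q_m]=-\bb(w)+\sum_tw_tZ[V_t],
\]
and this vector has norm $\lesssim\xi_n^{1/2}+S(w)$. In the notation of Lemma~\ref{event}(c), it follows that
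\begin{equation}\label{test}
\sum_tw_t\,\E U_t\lesssim\{\xi_n^{1/2}+S(w)+T(w)\}\,\nu .
\end{equation}
By Lemma~\ref{variance}, the factor in braces is $\lesssim(p\xi_n)^{1/2}$, and it is $\lesssim p^{1/4}\xi_n^{1/2}$ when $p\hu^2\le1$. For $u=\mu-Z[\Theta]$ we have $\E U_t=\nu^2$, which proves the last assertion. For $u=Z[\Phi]$ we have $\nu=\|\Phi\|_F$ and $\E U_t=\langle\Theta-K_h\Theta Q_m,\Phi\rangle$.

For each integer $1\le j\le p$, define nonrandom subspaces recursively, starting from $\cU_0=\{0\}$. Put $\Theta_l=(I-\Pi_{\cU_l})\Theta$. Let $\cU_l'$ be the span of $\cU_l$ and the $j$ leading left singular vectors of $\Theta_l$, omitting those with singular value zero. Put
\[
\Theta_l'=(I-\Pi_{\cU'_l})\Theta,\qquad \cU_{l+1}=\cU_l'+\cL\cU_l' .
\]
Then $\|\Theta_l'\|\le j^{-1/2}\|\Theta_l\|_F$ and $\|\Theta_l'\|_F\le\|\Theta_l\|_F$. We list the matrices $\Theta_l$, for all $j\le p$ and $l\le\log n$, in Lemma~\ref{event}.

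Take $\Phi=\Theta_{l+1}$, so that $\langle\Theta,\Phi\rangle=\|\Phi\|_F^2$. The matrix $K_h\Pi_{\cU_l'}\Theta Q_m$ is within $n^{-2}\|\Theta\|_F\le1$, in Frobenius norm, of a matrix whose columns lie in $\cU_{l+1}$. Such a matrix is orthogonal to $\Phi$. Hence
\[
\langle K_h\Theta Q_m,\Phi\rangle\le(C\|\Theta'_lQ_m\|_F+1)\|\Phi\|_F .
\]
By Jensen's inequality and Lemma~\ref{variance},
\[
\Big(\sum_tw_t\|\Theta_l'Q_m\|_F\Big)^2\le\langle(\Theta_l')\T\Theta_l',Q(w)\rangle\le\|\Theta_l'\|\,\|\Theta_l'\|_F\|Q(w)\|_F\le C\Big(\frac{\hu^2\xi_n}{j}\Big)^{1/2}\|\Theta_l\|_F^2 .
\]
Substituting into \eqref{test} gives
\[
\|\Theta_{l+1}\|_F\le C_1(\hu^2\xi_n/j)^{1/4}\|\Theta_l\|_F+e_n,\qquad e_n\lesssim p^{1/4}\xi_n^{1/2},
\]
simultaneously for all $j\le p$ and $l+1\le\log n$.

Let $r$ attain the minimum in $\Lambda_n$, and take $j=\lceil C_1^4n^{2/r}\hu^2\xi_n\rceil$. Since $\hu^2\xi_n\ge C^{-1}$, we have $j\le Cn^{2/r}\hu^2\xi_n$. If $j>p$, the column space of $\Theta$ has the required properties. Otherwise take $\cU=\cU_r$. The contraction factor is at most $n^{-1/(2r)}$, so
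\[
\|\Theta_r\|_F\le n^{-1/2}\|\Theta\|_F+re_n\lesssim p^{1/4}\xi_n^{1/2}.
\]
The space $\cL\cU_r$ is spanned by products of between $1$ and $r+1$ elements of a basis of $\cL$, applied to at most $rj$ singular vectors. Its dimension is at most $rj(r+1)\ell^{r+1}\lesssim\Lambda_n\hu^2\xi_n$. \qed

\medskip
Let $\E_*$ denote expectation given $\cF$. Let $\epsilon'$ be a conditionally independent copy of $\epsilon$, and put $\sE=\diag(\epsilon)$. For a cell $c$, put
\[
\gamma_c=1+\Big\|\sum_j\rho_{cj}\epsilon_j^2z_jz_j\T\Big\| .
\]
Let $\Gamma_g$ be the diagonal matrix whose $i$th entry is $\gamma_c$ for the cell $c\ni i$ of scale $g$, and let $\Gamma_0=I+\sE^2$. Below, $\Gamma$ denotes any of these $O(\log n)$ matrices.

\begin{lem}\label{weights}
The following hold for every $\Gamma$.
\begin{enumerate}
\item[(a)] $\E_*\Gamma_{ii}^2\le C$ and $\E_*\|\Gamma_g\|\le C/g$. For a cell $c$ of any scale $g$, $\E_*\|\sum_{i\in c}\Gamma_{ii}z_iz_i\T\|\le Cng^2$.
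\item[(b)] If $h$ has scale $g$, then $P_t\sE^2P_t\T\preceq C\Gamma_g$. Also $\|P_t\|\le C$.
\item[(c)] $\E_*\max_t(h^2/p_m)\|\Gamma^{1/2}P_t\epsilon'\|^2\lesssim1$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.}
(a) Put $S_j=\rho_{cj}(\epsilon_j^2-\sigma_j^2)z_jz_j\T$. By \eqref{rho}, \eqref{gram} and Lemma~\ref{event}(a),
\[
\Big\|\sum_j\E_*S_j^2\Big\|\lesssim\frac p{ng^2},\qquad
\E_*\max_j\|S_j\|^2\le\Big(\sum_j\E_*\|S_j\|^{2G}\Big)^{1/G}\lesssim\frac{p^2}{(ng^2)^{2-1/G}} .
\]
Now (P5), Condition 5 and \eqref{gram} give $\E_*\gamma_c^2\le C$. Condition 1 gives $\E_*(1+\epsilon_i^2)^2\le C$. Moreover, $\E_*\|\Gamma_g\|\le(\sum_c\E_*\gamma_c^2)^{1/2}\le C/g$.

For the last claim with $\Gamma=\Gamma_0$, the norm is at most $Cng^2\gamma_c$ by \eqref{rho} and \eqref{gram}. If $\Gamma=\Gamma_{g'}$ with $g'\ge g$, then $\Gamma_{ii}$ is constant on $c$ and \eqref{gram} applies. If $g'<g$, split $c$ into at most $(g/g')^2$ cells of scale $g'$ and apply \eqref{gram} to each.

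(b) For $u\in\mathbb R^n$ we have $P_t\sE u=Z[V]$ with $v_i=B_t(i)\sum_jk^h_{ij}\epsilon_ju_jz_j$. By \eqref{tensor} and Cauchy--Schwarz, $|V|_c^2\le C\gamma_c\sum_j\rho_{cj}u_j^2$. Then \eqref{sample}, \eqref{gram} and \eqref{rho} give
\[
\|\Gamma_g^{-1/2}P_t\sE u\|^2\le C\sum_cng^2\sum_j\rho_{cj}u_j^2\le C\|u\|^2 .
\]
This is the first claim. Replacing every $\epsilon_j$ by $1$ gives the second.

(c) For a cell $c$ of scale $g$, put
\[
\Xi_c^2=\max_{m,\psi}\frac{ng^2}{p_m}\Big\|Q_m\sum_j\psi(j)\epsilon_j'z_j\Big\|^2,
\]
where $\psi$ ranges over the vectors of Lemma~\ref{kernel}(a) for $c$ and all bandwidths of scale $g$. Let $\gamma_c'$ be $\gamma_c$ computed from $\epsilon'$. The matrix $H$ with columns $\psi(j)\epsilon'_jQ_mz_j$ satisfies $\|H\|^2\le C\gamma_c'/(ng^2)$ and $\|H\|_F^2\le p_m\|H\|^2$. By (P2) and (P4), $\E_*\Xi_c^2\lesssim\E_*\gamma'_c\le C$.

By \eqref{sample}, \eqref{tensor} and Lemma~\ref{smoother}(a), the maximum in (c) is at most
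\[
\frac Cn\sum_g\sum_c\Big\|\sum_{i\in c}\Gamma_{ii}z_iz_i\T\Big\|\,\Xi_c^2 .
\]
Given $\cF$, $\Gamma$ and $\Xi_c$ are independent, so (a) completes the proof. \qed

\begin{lem}\label{noise}
Let $\cU$ be any $\cF$-measurable subspace. Put $\tau=\|(I-\Pi_\cU)\Theta\|_F$, $d=1+p\dim(\cL\cU)$ and
\[
N(w)=\{dR_n(w)\}^{1/2}+D(w)+T(w)^{1/2}\{S(w)+\tau\}.
\]
Then
\[
\E_*\sup_{w}\frac{|C_n(w)-\|\epsilon\|^2-L_n(w)|}{N(w)}\lesssim1,\qquad
\E_*\sup_w\frac{|L_n(w)-R_n(w)|}{N(w)+\{D(w)R_n(w)\}^{1/2}}\lesssim1 .
\]
\end{lem}

\noindent\textit{Proof.}
\emph{Step 1: the bias vectors.} Let $\cV$ be the span of $\mu$ and of all $Z[V]$ for which the columns of $V$ lie in $\cL\cU$. Then $\dim\cV\le d$. Choose $K_h'\in\cL$ with $\|K_h-K_h'\|\le n^{-2}$, and put $\Theta_\perp=(I-\Pi_\cU)\Theta$, with rows $\theta_{\perp j}\T$. By Lemma~\ref{smoother}(b), $\bb_t-f_t\in\cV$, where
\[
f_t=Z[V_t+(K_h-K_h')\Pi_\cU\Theta Q_m]+Z[K_h\Theta_\perp Q_m].
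\]
The row norms of $(K_h-K'_h)\Pi_\cU\Theta Q_m$ sum to at most $C/n$. So the matrix in the first bracket has $|\cdot|_c^2\lesssim p_m/(nh^2)$. By \eqref{tensor} and \eqref{rho}, the matrix in the second has $|\cdot|_c^2\le C\sum_j\rho_{cj}\|\theta_{\perp j}\|^2$. Combine these bounds with \eqref{sample}, \eqref{rho} and Lemma~\ref{weights}(a),(c). We obtain a variable $\Xi$ with $\E_*\Xi^2\lesssim1$ such that
\begin{equation}\label{rem}
\|\Gamma^{1/2}f_t\|+\|\Gamma^{1/2}P_t\epsilon'\|\le\Xi\,(p_m^{1/2}/h+\tau)\qquad\text{for all }t\text{ and }\Gamma .
\end{equation}

\emph{Step 2: reduction to Gaussian sums.} We have
\begin{align*}
C_n(w)-\|\epsilon\|^2-L_n(w)&=-2\langle\epsilon,\bb(w)\rangle-2\{\langle\epsilon,P(w)\epsilon\rangle-\E_*\langle\epsilon,P(w)\epsilon\rangle\},\\
L_n(w)-R_n(w)&=2\langle P(w)\epsilon,\bb(w)\rangle+\|P(w)\epsilon\|^2-\E_*\|P(w)\epsilon\|^2 .
\end{align*}
Split each quadratic form into its diagonal and off-diagonal parts. Apply (P3) to the off-diagonal part, and then (P2) to every part, with the weighted supremum over $w$ as the seminorm. It then suffices to bound
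\begin{equation}\label{three}
\langle J\sE\zeta,\bb(w)\rangle,\qquad
\sum_tw_t\langle J\sE\zeta,P_t\epsilon'\rangle,\qquad
\sum_tw_t\sum_j(J\T P_t)_{jj}(\epsilon_j^2-\sigma_j^2)\zeta_j .
\end{equation}
For the first assertion, $J=I$. In that case put $\Gamma=\Gamma_0$ and read $p_{m'}=x_{t'}=0$. For the second, $J=P_{t'}$, and the terms are averaged over $t'$ with weights $w_{t'}$. In that case put $\Gamma=\Gamma_{g'}$, where $g'$ is the scale of $h'$. In both cases $\Gamma\succeq I$ and $J\sE^2J\T\preceq C\Gamma$.

We apply (P4) conditionally on $\cF$, $\epsilon$ and $\epsilon'$. A term is called \emph{of order} $a$ if its absolute value is at most $a$ times a random factor that does not depend on $w$, $t$ or $t'$ and has $\E_*$-mean $\lesssim1$.

\emph{Step 3: the part in $\cV$.} Let the columns of $U$ be an orthonormal basis of $\cV$, and put $\Pi=U(U\T\Gamma U)^{-1}U\T\Gamma$. This is the projection onto $\cV$ that is orthogonal for the inner product defined by $\Gamma$. Hence
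\[
\bb(w)=\Pi\bb(w)+\sum_tw_t(I-\Pi)f_t,\qquad \|\Gamma^{1/2}(I-\Pi)f_t\|\le\|\Gamma^{1/2}f_t\| .
\]
With $H=\Pi\T J\sE$, we have $|\langle J\sE\zeta,\Pi\bb(w)\rangle|\le R_n(w)^{1/2}\|H\zeta\|$ and
\[
HH\T\preceq C\,\Pi\T\Gamma\Pi=C\,\Gamma U(U\T\Gamma U)^{-1}U\T\Gamma\preceq C\Gamma .
\]
Thus $\|H\|^2\le C\|\Gamma\|$. Since $U\T\Gamma U\succeq I$, also $\|H\|_F^2\le C\sum_i\Gamma_{ii}^2(UU\T)_{ii}$, and this bound has $\E_*$-mean at most $Cd$ by Lemma~\ref{weights}(a).

If $J=I$, there is only one matrix $H$, and $\|H\zeta\|$ is of order $d^{1/2}$. If $J=P_{t'}$, then (P4) and $\E_*\|\Gamma_{g'}\|\le C/g'$ show that $\|H\zeta\|$ is of order $d^{1/2}+(p_{m'}/h')^{1/2}$. The average of this over $t'$ is at most $d^{1/2}+D(w)^{1/2}$.

\emph{Step 4: the remainders.} The variables $\langle J\sE\zeta,(I-\Pi)f_t\rangle$ and $\langle J\sE\zeta,P_t\epsilon'\rangle$ are conditionally Gaussian. Their standard deviations are at most $C$ times the left side of \eqref{rem}. By (P4) with weights $x_t+x_{t'}$, they are of order
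\[
(p_m^{1/2}+p_{m'}^{1/2})(p_m^{1/2}/h+\tau).
\]
By Jensen's inequality, the average of this over $t$ and $t'$ is at most $D(w)+T(w)^{1/2}\{S(w)+2\tau\}$.

\emph{Step 5: the diagonal.} We have $\E_*\sum_j(\epsilon_j^2-\sigma_j^2)^2\le Cn$. By (P4), the inner sum in the last term of \eqref{three} is of order $(np)^{1/2}\max_j|(J\T P_t)_{jj}|$. By Lemma~\ref{smoother}(c),
\[
(P_t)_{jj}\lesssim\frac{p_m}{nh^2},\qquad |(P_{t'}\T P_t)_{jj}|\lesssim\frac{(p_mp_{m'})^{1/2}}{nhh'} .
\]
As $p\le n\hl^2$, the inner sum is of order $p_m/h$ if $J=I$, and of order $(p_mp_{m'})^{1/2}/h$ if $J=P_{t'}$. The averages are at most $D(w)$ and $T(w)^{1/2}S(w)$, respectively. Steps 3--5 together prove the lemma. \qed

\bigskip
\noindent\textbf{Proof of Theorem 1}

First suppose that $|\cB|\le n^{10}+1$, and work on $\cE\cap\{\delta_n\le1\}$. We choose $\cU$ in Lemma~\ref{noise} so that
\begin{equation}\label{key}
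D(w)\le N(w)\lesssim\delta_n^{1/2}R_n(w)\qquad\text{for all }w\in\cH_n .
\end{equation}
The choice depends on which term attains the minimum in \eqref{delta}. We suppress the argument $w$.

If it is the first term, then $p\hu^2\le1$, and we take $\cU$ from Lemma~\ref{rank}. Then $d\lesssim\Lambda_np\hu^2\xi_n$ and $\tau\lesssim p^{1/4}\xi_n^{1/2}$. Lemma~\ref{variance} gives $1/R_n\le C\hu^2$, and hence
\[
\frac D{R_n}\lesssim\Big(\frac p{R_n}\Big)^{1/2}\le C(p\hu^2)^{1/2},\qquad
\frac{T^{1/2}(S+\tau)}{R_n}\lesssim\Big(\frac{p^2\hu^2}{R_n}\Big)^{1/4}\le C(p\hu^2)^{1/2}.
\]
If it is the second term, let $\cU$ be the column space of $\Theta$. Then $\tau=0$, $d\le2\ell p^2$ and $T\le p$, so Lemma~\ref{variance} gives $N\lesssim(\ell p^2R_n)^{1/2}$.

If it is the third term, let $\cU=\{0\}$. Then $d=1$, $\tau\le Cn^{1/2}$, $T\le\widetilde p$, $S\le n^{1/2}$ and $D\le(n\widetilde p)^{1/2}$. Also $R_n\le Cn$, because $\|P_t\|\le C$. Hence $N\le C(n\widetilde p)^{1/2}$.

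This proves \eqref{key}. Lemma~\ref{noise}, Markov's inequality and Condition 6 now give \eqref{unif}, once $A$ is large enough.

For general $\cB$, divide $(0,1]$ into intervals of length $n^{-10}$. In each interval that meets $\cB$, choose one point of $\cB$, and round all bandwidths in that interval to this point. Rounding does not increase $\ell$ or $\hu$ and does not decrease $\hl$. Construct $\cE$ for the rounded candidates. Conditions 3 and 4 give $|\partial k^h_{ij}/\partial h|\le C/h\le Cn$, so rounding changes $k_{ij}^h$ by at most $Cn^{-9}$. On $\cE$ we have $\|z_j\|^2\le n$, so the local Gram matrices change by at most $Cn^{-7}$. By Lemma~\ref{smoother}(a), they are invertible for the original bandwidths as well, and $P_t$ changes by at most $Cn^{-5}$ in Frobenius norm.

It follows that $L_n$, $R_n$, $C_n$, $\tr P(w)$ and $\xi_n$ change by $O_p(n^{-3})$, uniformly in $w$. These changes are negligible, since $R_n\ge C^{-1}$ and $\delta_n\ge C^{-1}/n$. Thus \eqref{unif} holds in general.

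Finally, put $\varepsilon_n=\sup_{w\in\cH_n}|C_n(w)-\|\epsilon\|^2-L_n(w)|/L_n(w)$. For every $w\in\widehat\cH$ we have $(1-\varepsilon_n)L_n(\widehat w)\le(1+\varepsilon_n)L_n(w)$. By \eqref{unif}, $\varepsilon_n=O_p(\{\delta_n(\log n)^A\}^{1/2})$. \qed

\bigskip
\noindent\textbf{Proof of Theorem 2}

By Theorem~\ref{th1}, it suffices to show that $\CV_n-C_n$ and $\widehat C_n-C_n$ are $o_p\{R_n(w)\}$, uniformly in $w$.

\emph{The jackknife.} Let $\Upsilon_t$ be diagonal with entries $(P_t)_{ii}/\{1-(P_t)_{ii}\}$. By Lemma~\ref{smoother}(c), $\|\Upsilon_t\|\lesssim p_m/(nh^2)$, so $\|\Upsilon_t\|\le1$. The deletion formula for weighted least squares gives
\[
Y-\widetilde\mu_t=(I+\Upsilon_t)(I-P_t)Y .
\]
Rounding therefore changes $\CV_n$ by $O_p(n^{-3})$, and we may assume $|\cB|\le n^{10}+1$. With $\Delta(w)=\sum_tw_t\Upsilon_t(I-P_t)Y$,
\begin{equation}\label{cv}
\CV_n(w)-C_n(w)=\|\Delta(w)\|^2+2\langle\mu-P(w)Y,\Delta(w)\rangle+2[\langle\epsilon,\Delta(w)\rangle-\tr\{P(w)\Omega\}].
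\end{equation}
Lemmas~\ref{variance} and~\ref{weights}(b) give
\[
\|\Delta(w)\|^2\lesssim\frac{\|Y\|^2D(w)^2}{n^2\hl^2}\lesssim\frac{\|Y\|^2}{n}\,\frac{p}{n\hl^2}\,R_n(w).
\]
Since $\|Y\|^2=O_p(n)$, Condition 5 and \eqref{unif} show that the first two terms of \eqref{cv} are uniformly $o_p\{R_n(w)\}$.

The matrix $\Upsilon_t(I-P_t)$ has the same diagonal as $P_t$. So the square bracket in \eqref{cv} equals
\[
\sum_tw_t\Big\{\sum_i(P_t)_{ii}(\epsilon_i^2-\sigma_i^2)-\sum_{i\ne j}(\Upsilon_tP_t)_{ij}\epsilon_i\epsilon_j-\langle\epsilon,\Upsilon_t\bb_t\rangle\Big\}.
\]
The first sum was bounded in Step 5 of Lemma~\ref{noise}. By (P2) and (P3), the other two reduce to $\langle\sE\zeta,\Upsilon_tP_t\epsilon'\rangle$ and $\langle\sE\zeta,\Upsilon_t\bb_t\rangle$. For $\cU=\{0\}$ we have $\bb_t=f_t-\mu$, so \eqref{rem} gives $\E_*\max_t\|\Gamma_0^{1/2}\bb_t\|^2\lesssim n$. Also $n^{1/2}\|\Upsilon_t\|\lesssim p_m^{1/2}/h$. Together with Lemma~\ref{weights}(c), this yields
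\[
\E_*\max_t\frac{h^2}{p_m}\big(\|\sE\Upsilon_tP_t\epsilon'\|^2+\|\sE\Upsilon_t\bb_t\|^2\big)\lesssim1 .
\]
By (P4), the supremum over $w$ of the absolute value of the bracket divided by $D(w)$ has $\E_*$-mean $\lesssim1$. Now apply \eqref{key} and Condition 6.

\emph{The estimated variance.} All bounds in this part hold with probability tending to one. Write $R_n(t)$ for the risk of the single candidate $t$. Condition 7 provides a nonrandom $h\in\cB$ within a factor $2$ of $\min(\hu,\hl^{1/2})$. It also gives $\|\theta_i-\theta_j\|\le\kappa\|s_i-s_j\|$. Since $\sum_jk^h_{ij}\|s_j-s_i\|\le Ch$, we have $\|K_h\Theta-\Theta\|_F^2\le Cnh^2$.

Apply Lemma~\ref{event}(c) with $\Phi=K_h\Theta-\Theta$, Lemma~\ref{smoother}(b),(c), and the last assertion of Lemma~\ref{rank}. They give
\[
R_n((m^*,h))\lesssim nh^2+p\xi_n+p/h^2\lesssim n\hl+p\xi_n ,
\]
where we used $p/\hl\le n\hl$ and $\hu^{-2}\le C\xi_n$. By \eqref{unif} and the jackknife result, applied to the point masses at the candidates with model $m^*$, we have $R_n(\hat t)\le2R_n((m^*,h))$. Also $R_n(\hat t)\le Cn$. Therefore
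\[
R_n(\hat t)/n\lesssim\hl+\min(1,p\xi_n/n)\le\hl+(p\xi_n/n)^{1/2}.
\]
By \eqref{unif},
\[
\|Y-P_{\hat t}Y\|^2=\|\epsilon\|^2+\{1+o_p(1)\}R_n(\hat t)-2\sigma^2\tr P_{\hat t}.
\]
Lemma~\ref{smoother}(c) gives $\tr P_{\hat t}\lesssim p/\widehat h_{m^*}^2$. Hence $\tr P_{\hat t}=o(n)$, and $\tr P_{\hat t}\lesssim R_n(\hat t)$ by the bound on $D$ in Lemma~\ref{variance}. Moreover, $\|\epsilon\|^2/n-\sigma^2=O_p(n^{-1/2})$ and $n^{-1/2}=o(\hl)$. It follows that
\[
|\widehat\sigma^2-\sigma^2|\lesssim\hl+(p\xi_n/n)^{1/2}.
\]
Finally, $0\le\tr P(w)\lesssim D(w)/\hl$. By \eqref{key} and Lemma~\ref{variance},
\[
|\widehat C_n(w)-C_n(w)|=2|\widehat\sigma^2-\sigma^2|\tr P(w)\lesssim\Big\{\delta_n^{1/2}+\frac{p}{(n\hl^2)^{1/2}}\Big\}R_n(w).
\]
Conditions 6 and 7 complete the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem 3}

As in the aggregation lower bounds of \citet{Ts03}, we hide a sparse signal below the noise level. The design is chosen so that an average of two submodels recovers this signal at almost no cost in variance.

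\emph{Construction.} Put $k=\lfloor(p-2)/b\rfloor$ and $q=kb$. Then $q\ge p/2$ and $k\to\infty$. Let $z_i=(1,z_{i0},z_{i1},\dots,z_{i,p-2})\T$, where the $z_{ij}$ are independent standard normal variables, and let $e_j$ be the coordinate vector of $z_{ij}$. Put
\[
u=b^{-1}e_0+q^{-1/2}\sum_{j=1}^qe_j,\qquad X_i=(1,\,z_i\T u,\,z_{i1},\dots,z_{i,p-2})\T .
\]
Here $z_i$ is an orthogonal transformation of $\Sigma^{-1/2}X_i$, which does not affect the lemmas. Two eigenvalues of $\Sigma$ have sum $2+b^{-2}$ and product $b^{-2}$, and the others equal one. So all of them lie in $[1/(3b^2),3]$.

Split $\{1,\dots,q\}$ into $k$ blocks of size $b$. Let $\cI$ range over the $b^k$ sets that contain one index from each block, and put
\[
1_\cI=\sum_{j\in\cI}e_j,\qquad \theta_\cI=u-n^{-1/2}1_\cI,\qquad \mu_\cI=(z_i\T\theta_\cI)_{i\le n}.
\]
Each $\mu_\cI$ is linear in the covariates with constant coefficients, and $\|\theta_\cI\|\le3$. Thus Conditions 1 and 2 hold with a constant $\kappa$ that depends only on $G$.

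\emph{Every estimator has loss at least $k/8$.} Condition on a design with $\|n^{-1}\sum_iW_i\|\le1/2$. This event has probability tending to one. Let $\widehat\cI$ minimize $\|\check\mu-\mu_\cI\|$. If $\widehat\cI$ and $\cI$ differ in $k'$ blocks, then
\[
k'=\frac n2\|\theta_{\widehat\cI}-\theta_\cI\|^2\le\|\mu_{\widehat\cI}-\mu_\cI\|^2\le4\|\check\mu-\mu_\cI\|^2 .
\]
So a loss below $k/8$ implies the event $\mathcal A_\cI=\{k'<k/2\}$. For any value of $\widehat\cI$, the proportion of sets $\cI$ for which $\mathcal A_\cI$ occurs is at most $2^kb^{-k/2}$.

Let $\mathbb P_\cI=N(\mu_\cI,I)$ and $\mathbb P_0=N(\mu_0,I)$, where $\mu_0=(z_i\T u)_{i\le n}$. The second moment of $d\mathbb P_\cI/d\mathbb P_0$ under $\mathbb P_0$ is $\exp\|\mu_\cI-\mu_0\|^2\le e^{2k}$. Two applications of Cauchy--Schwarz give
\[
b^{-k}\sum_\cI\mathbb P_\cI(\mathcal A_\cI)\le e^k\Big\{b^{-k}\sum_\cI\mathbb P_0(\mathcal A_\cI)\Big\}^{1/2}\le\Big(\frac{2e^2}{b^{1/2}}\Big)^{k/2}\le\Big(\frac{e^2}8\Big)^{k/2}\to0 .
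\]
After averaging over the design, we obtain nonrandom sets $\cI=\cI_n$ for which $\|\check\mu-\mu_\cI\|^2\ge k/8$ with probability tending to one. Take $\mu=\mu_\cI$.

\emph{The oracle has loss at most $9k/b$.} Let $m_0$ consist of the intercept and $z_i\T u$. Let $m_1$ consist of the intercept and the $z_{ij}$ with $1\le j\le q$ and $j\notin\cI$. With $\omega=(q/n)^{1/2}$,
\[
Q_{m_0}\theta_\cI=u-\frac\omega b\,\frac u{\|u\|^2},\qquad Q_{m_1}\theta_\cI=u-\frac{e_0}b-q^{-1/2}1_\cI .
\]
Let $w$ give weight $1-\omega$ to $(m_0,h)$ and weight $\omega$ to $(m_1,h)$. In $v=Q(w)\theta_\cI-\theta_\cI$ the multiples of $1_\cI$ cancel, so $\|v\|\le2\omega/b$. Hence $\sum_i(z_i\T v)^2\le2n\|v\|^2\le8k/b$.

The coefficients are constant, so $K_h\Theta=\Theta$. By Lemma~\ref{smoother}(b),
\[
P(w)Y-\mu=(z_i\T v)_{i\le n}+\sum_tw_tZ[V_t]+P(w)\epsilon .
\]
By Lemma~\ref{smoother}(b),(c) and Markov's inequality, the last two terms have norm $\lesssim S(w)$ with probability tending to one. Since $p^2\le n$,
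\[
S(w)\le(2^{1/2}+\omega p^{1/2})/h\le3/h .
\]
On the other hand, $k/b=q/b^2\ge(\log n)^A/(2h^2)$. Thus $L_n(w)\le9k/b$ with probability tending to one. The ratio of $k/8$ to $9k/b$ is $b/72$. \qed

\bigskip
\noindent\textbf{Proof of Corollary 1}

The bound on $\eta$ is equivalent to $2\eta\le(1-2\eta)\{1-1/(2G)\}$, and it implies $2\eta<1/2$. If $\alpha<2\eta$, Condition 5 follows. We have $\Lambda_n=n^{o(1)}$, by Lemma~\ref{kernel}(c) or because $\ell\le|\cB|$. Hence $\delta_n\le n^{\alpha-2\eta+o(1)}$, and Theorems~\ref{th1} and~\ref{th2} give (a).

If $2\eta<\alpha<1/2$, then also $\alpha<1-2\eta$. Theorem~\ref{th3} applies with $h=\hu$ and $b=\lfloor n^{(\alpha-2\eta)/4}\rfloor\to\infty$, which gives (b). \qed

\end{document}
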